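# Learning for Revenue in Irreversible Subset Expansion: Minimax Regret and the Cost of an Unknown Attraction Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study revenue maximization in the subset-expansion model of Hong, Jia, and Wang. A firm irreversibly adds one alternative in each of $n$ periods and learns from Poisson multinomial logit sales with bounded linear utilities in dimension $d$. Those authors obtain $\widetilde O(d\sqrt n)$ regret for total attraction and ask for a full-resolution criterion aligned with revenue. We show that no such criterion can be learned uniformly over prices. Any pool-independent increasing transformation of revenue that has full resolution on separated equal-price pools has $\Omega(n)$ minimax regret, even with $d=2$ and a known arrival rate. We then determine the minimax revenue regret for every price range and every known outside-option weight $v\ge1$, where $v=1$ is the original model. The arrival rate is unknown within a fixed interval, and revenue is scaled so that the largest possible loss is of order $n$. The regret has a familiar term, which we determine up to one logarithm, and a new term, which we determine up to constants. The new term is the cost of learning the common level of utilities relative to the outside option. For fixed $d\ge2$, the regret is $\Theta(n^{3/4})$ when $v=n$ and the price range has fixed positive width. For every $v$, some price range forces regret $\Omega(n^{3/5})$. The upper bounds come from Thompson sampling with a random member of the sampled optimal completion.

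*Key words:* online learning, multinomial logit choice model, irreversible decisions, minimax lower bound, Thompson sampling

## 1. Introduction

A firm that opens stores or launches products one at a time usually earns different margins on different candidates. It must choose between high-margin alternatives and alternatives that draw more customers. The right choice depends on how the firm compares with its competitors. If few customers would be lost anyway, margin matters more. If many would be lost, volume matters more.

Hong et al. (2026) formulate such rollouts as *expansion bandits*. Selections are permanent, and sales follow a multinomial logit (MNL) model over the whole active set. They observe that market share saturates, so its regret vanishes for every policy. Total attraction ranks sets in the same way but has *full resolution*: the best and worst sets can differ by order $n$. On that scale they prove a lower bound of order $d\sqrt n$ and a nearly matching Bayesian bound for Thompson sampling. They leave two questions open. The first is to find a full-resolution criterion aligned with expected revenue. The second is to understand the option of delaying an addition.

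We ask how far their square-root guarantee extends in these directions. The answer turns on one scalar, the *level*, by which we mean a common shift of all utilities relative to the outside option. The level does not affect which set maximizes market share, but it does affect which set maximizes revenue.

An expanding set is a poor experiment for the level. While the set is small, a higher level looks like a larger market. Once the set is large, nearly everyone buys whatever the level is. The informative sizes lie in between, and the firm passes through them only once.

### 1.1. Our Contributions

We keep the model of Hong et al. (2026) and also allow a known outside-option weight $v\ge1$. Their model has $v=1$. Taking $v=n$ describes a market that the completed network does not saturate. The rates below are for fixed $d\ge2$ and fixed bounds on the arrival rate.

**Resolution and learnability are incompatible for revenue.** Let $v=1$. Suppose a pool-independent increasing transformation of revenue has full resolution on equal-price pools that satisfy the separation condition of Hong et al. Then its minimax regret is $\Omega(n)$ (Theorem 2). The hard pool has two types of candidates, whose prices differ by order $1/n$.

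**The minimax revenue regret.** Theorems 1 and 3 give lower and upper bounds for all $n$, $d$, $v$, and price ranges, on a scale where the largest loss is of order $n$. The square-root rate survives when $v=1$ and the price range is fixed. It fails when $v=n$ and the arrival rate is unknown: prices $1$ and $5/6$ already give regret $\Theta(n^{3/4})$. For the least favorable price range, the exponent is nonmonotone in $v$ and is never below $3/5$.

**A policy for revenue.** Revenue is neither monotone nor submodular, so the greedy analysis for total attraction does not apply. Our policy samples a parameter, computes the best completion of the current set, and adds a uniformly random member of that completion. An exchange inequality separates its loss into errors in relative utilities and an error in the level.

**Lost sales, waiting, and opening costs.** In the linear-regret case at $v=1$, observing lost sales improves regret only to $\Theta(n/\sqrt{\log n})$. Waiting at unit cost per period improves it to $\widetilde\Theta(n^{2/3})$. At $v=n$, observing lost sales restores $\widetilde\Theta(\sqrt n)$, whereas waiting at unit cost leaves the order unchanged. Finally, subtracting known opening costs from total attraction makes minimax regret linear at $v=1$ (Theorem 4).

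### 1.2. Paper Structure

Section 2 discusses earlier work, and Section 3 gives the model. Section 4 proves the lower bounds. Section 5 analyzes the policy, Section 6 treats the extensions, and Section 7 concludes. Supporting proofs are in the appendices.

## 2. Related Work

**Learning with irreversible decisions.** The closest work is Hong et al. (2026), whose learning results concern total attraction. We reuse their completion potential, centered design, information argument, and replicated hypercube. Their analysis builds on Russo and Van Roy (2016) and Neu et al. (2022). Total attraction does not require learning the level, so our second regret term has no counterpart there. Jacquillat and Li (2026) study irreversible facility openings under a different feedback model.

**Online assortment optimization.** MNL bandits allow a new assortment in each period and have square-root regret in the horizon (Agrawal et al. 2019). Lee and Oh (2024) study how the outside-option weight and unequal revenues affect the coefficient of that rate. Cai et al. (2026) add Poisson arrivals. All three observe no-purchases. In our setting, prices and the outside option change the exponent. The score representation of revenue that we use is standard (Rusmevichientong et al. 2010). Choosing a random member of a best completion is the idea behind the residual random greedy algorithm of Buchbinder et al. (2014) for offline submodular maximization.

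**Estimation from sales data.** It is well known that market size and the no-purchase utility are hard to separate when only sales are recorded (Vulcano et al. 2012, Abdallah and Vulcano 2021). Newman et al. (2014) estimate relative utilities separately from these two quantities. We quantify this difficulty along an adaptively expanding set and determine the regret it causes.

## 3. Model

### 3.1. Poisson–MNL Feedback

Fix integers $n,d\ge2$ and a known $v\ge1$. A *pool* is a finite set $\mathcal N$ of at least $n$ arms. Arm $i$ has a known feature $x_i\in\mathbb R^d$ with $\|x_i\|_2\le1$ and a known price $r_i\in[1-\varepsilon,1]$. We call $\varepsilon\in[0,1]$ the *price range*.

The unknown parameters are $\theta$ in the Euclidean unit ball $\Theta$ and $\lambda\in[\underline\lambda,\overline\lambda]$, where $0<\underline\lambda<\overline\lambda<\infty$. Write $w_i=e^{x_i^\top\theta}\in[e^{-1},e]$ and $W(S)=W(S;\theta)=\sum_{i\in S}w_i$.

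Start from $S_0=\varnothing$. In period $t\le n$, a possibly randomized policy picks $a_t\notin S_{t-1}$ and sets $S_t=S_{t-1}\cup\{a_t\}$. It then observes conditionally independent sales
$$y_{it}\sim\mathrm{Poisson}\Big(\frac{\lambda w_i}{v+W(S_t)}\Big),\qquad i\in S_t.$$
Let $\mathbf H_t$ be the history through period $t$. Throughout, $c$ and $C$ are positive constants that depend only on $\underline\lambda,\overline\lambda$ and may change between lines.

### 3.2. Revenue on a Full-Resolution Scale

Expected revenue is $F^{rev}=\lambda R$, where
$$R(S;\theta)=\frac{\sum_{i\in S}r_iw_i}{v+W(S)}.$$
Given a set $T$, define the *scores* $\psi_i=w_i(r_i-R(T))$. Since $\sum_{i\in T}\psi_i=vR(T)$, every set $S$ satisfies
$$R(T)-R(S)=\frac{\sum_{i\in T}\psi_i-\sum_{i\in S}\psi_i}{v+W(S)}.\tag{1}$$

Let $p=v/(v+n)$ and $q=1-p$. Up to constants, these are the terminal no-purchase and purchase probabilities. For $|T|=n$,
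$$\frac1e\le\frac{v+W(T)}{v+n}\le e,\qquad \frac{W(T)}{v+W(T)}\le eq,\qquad \frac pe\le1-R(T)\le ep+\varepsilon.\tag{2}$$
In particular, $|r_i-R(T)|\le ep+\varepsilon$. We therefore measure revenue by
$$F(S;\theta)=\frac{v+n}{\varepsilon+p}\,R(S;\theta).$$

By (1) and (2), replacing one arm of a size-$n$ set changes $F$ by at most $C$. Hence the *spread* of $F$, its maximum minus its minimum over size-$n$ sets, is at most $Cn$. The pools in Appendix A.3 attain this order for every $v$ and $\varepsilon$.

When $\varepsilon=0$, $F$ is a function of $W$ with derivative $(v+n)^2/(v+W)^2\in[e^{-2},e^2]$. Its regret then agrees, up to constants, with the total-attraction regret of Hong et al. (2026).

### 3.3. Regret

Define
$$\mathrm{Regret}_n(\pi;\lambda,\theta)=\max_{|S|=n}F(S;\theta)-\mathbb E\,F(S_n;\theta),\qquad \mathcal R_n=\sup_{\text{pools}}\ \inf_\pi\ \sup_{\lambda,\theta}\ \mathrm{Regret}_n(\pi;\lambda,\theta).$$
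Our bounds involve three quantities:
$$L^{rel}=\min\{n,\ d\sqrt{n+v}\},\qquad L^{lev}=\frac n{\sqrt v}+\min\{n,\ v^{3/4}\},\qquad \eta=\frac{q\min\{\varepsilon,p\}}{\varepsilon+p}.$$
Here $L^{rel}$ is the cost of learning relative utilities, and $L^{lev}$ is the cumulative error in the level. The factor $\eta$ is the cost of a unit level error in one decision. It is largest when $\varepsilon=p$.

## 4. Regret Lower Bounds under the Expected-Revenue Objective

### 4.1. A Choice between Margin and Volume

**Example 1 (Two types).** Let $\gamma=\min\{\varepsilon/p,1/3\}$ and $b=1/(1-\gamma)\le3/2$. The pool contains $n$ copies of each of two types:

- type A has $x_A=(3/5,0)$ and $r_A=1$;
- type B has $x_B=(3/5,4/5)$ and $r_B=1-p\gamma$.

For $|h|\le1/2$, let $\theta_h=(5h/3,\ (5/4)\log b)\in\Theta$. Pad all vectors with zeros if $d>2$. The attractions are $w_A=e^h$ and $w_B=be^h$, so $h$ changes only the level.

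**Lemma 1 (Cost of the wrong type).** *In Example 1, the all-A set is optimal when $h>0$, and the all-B set is optimal when $h<0$. A size-$n$ set with $k$ arms of the other type loses at least $c\eta|h|k$ under $F$.*

**Lemma 2 (Two ways to hide the level).** *There is a constant $h_0\in(0,1/2]$ such that, for every policy in Example 1, each of the following pairs of laws has total variation distance at most $1/2$.*

*(a) The laws of $\mathbf H_n$ under $(\lambda,\theta_h)$ and $(\lambda,\theta_{-h})$, for any $\lambda\in[\underline\lambda,\overline\lambda]$ and $0<h\le h_0/\sqrt v$.*

*(b) The laws of $\mathbf H_\tau$ under the admissible parameters $(\lambda_0e^{-h_0},\theta_{h_0})$ and $(\lambda_0e^{h_0},\theta_{-h_0})$, where $\lambda_0=(\underline\lambda\overline\lambda)^{1/2}$ and $\tau=\min\{n,\lceil v^{3/4}\rceil\}$.*

Both lemmas are proved in Appendix A. Part (a) reflects saturation. Period $t$ carries information $O(v^2/(v+t)^2)$ about the level, and the sum is $O(v)$ however long the expansion lasts. Part (b) reflects confounding with market size. The two parameters differ only through the curvature of sales growth, so period $t$ carries information $O((t/v)^3)$.

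### 4.2. Minimax Lower Bound

**Theorem 1 (Minimax lower bound for revenue).** *For all $n,d\ge2$, $v\ge1$, and $\varepsilon\in[0,1]$,*
$$\mathcal R_n\ge c\,\big(L^{rel}+\eta L^{lev}\big).$$

*Proof.* Take either pair in Lemma 2, and write $\mathbb P_+$ and $\mathbb P_-$ for the laws with positive and negative level. In every period covered by the lemma,
$$\mathbb P_+(a_t\text{ has type B})+\mathbb P_-(a_t\text{ has type A})\ge\tfrac12.$$
Thus, under one of the two parameters, at least a quarter of those selections are wrong in expectation. By Lemma 1, pair (a) gives regret at least $c\eta n/\sqrt v$, and pair (b) gives at least $c\eta\min\{n,v^{3/4}\}$. Appendix A.3 gives $\mathcal R_n\ge cL^{rel}$. The largest of the three bounds is at least their average. □

### 4.3. No Change of Scale Removes the Obstruction

Let $v=1$, and fix a known $\lambda$. Consider criteria $G_n=\phi_n(F^{rev})$, where $\phi_n$ is nondecreasing and does not depend on the pool or on $\theta$. This covers every function of $(r_i,w_i)_{i\in S}$ that always ranks size-$n$ sets as revenue does, because any two such lists can occur in one pool.

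Say that $(G_n)$ has *full resolution at equal prices* if its spread is $\Omega(n)$ along every sequence of instances in which all prices equal $1$ and the spread of $W$ is $\Omega(n)$. The last condition is Assumption 3 of Hong et al. (2026). For example, the revenue odds $R/(1-R)$ qualify, since they equal $W$ at unit prices.

**Theorem 2 (Aligned full-resolution criteria are not learnable).** *Let $v=1$, and let $(G_n)$ have full resolution at equal prices. There are pools with $d=2$, $2n$ arms, and prices in $\{1,\ 1-\frac1{3(n+1)}\}$, together with two fixed preference parameters, with the following property. For some $c'>0$ and all large $n$, every policy has $G_n$-regret at least $c'n$ under one of the two parameters. This holds with $\lambda$ known.*

*Proof.* Use Example 1 with $\varepsilon=p=1/(n+1)$, so that $b=3/2$. Take the parameters $\theta_{\pm h}$ for a fixed $h\in(0,h_0]$, and put $s=e^{\pm h}$. If a fraction $f$ of the terminal set has type B, then, uniformly in $f$,
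$$\frac{R}{1-R}=\frac{\sum r_iw_i}{1+\sum(1-r_i)w_i}=n\big(\omega_s(f)+o(1)\big),\qquad \omega_s(f)=\frac{s(2+f)}{2+sf}.$$
The function $\omega_s$ takes values between $1$ and $s$. It is strictly decreasing if $s>1$ and strictly increasing if $s<1$. For each sign, choose constants
$$\omega_s(1/2)<\beta<\alpha<\max_{f\in[0,1]}\omega_s(f).$$
For large $n$, the optimal set has odds at least $n\alpha$. Any set with at least half its arms of the wrong type has odds at most $n\beta$. Such a set therefore loses at least
$$\phi_n\Big(\frac{\lambda n\alpha}{1+n\alpha}\Big)-\phi_n\Big(\frac{\lambda n\beta}{1+n\beta}\Big).$$
This is the spread of $G_n$ on a unit-price pool with $n$ arms of attraction $\alpha$ and $n$ arms of attraction $\beta$. By hypothesis it is $\Omega(n)$. By Lemma 2(a), under one of the signs the policy ends with such a set with probability at least $1/4$. □

**Remark 1.** The conclusion persists if $\phi_n$ is tailored to this pool, provided $G_n$ has spread $\Omega(n)$ at every fixed $\theta$ where $F$ does. For small $h$, the parameter with $w_A=\alpha$ and $w_B=3\beta/(3-\beta)$ is close to $\theta_0$, so it lies in $\Theta$. Its two extreme sets have odds $n\alpha$ and $n(\beta+o(1))$. It can therefore replace the unit-price pool in the proof.

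## 5. An Algorithm under the Expected-Revenue Objective

### 5.1. Completion Thompson Sampling

For $|S|\le n$, let $K(S;\theta)$ maximize $R(S\cup K;\theta)$ over $K\subseteq\mathcal N\setminus S$ with $|K|=n-|S|$. Ties are broken by a fixed order.

> **Algorithm 1 (Completion Thompson sampling).** Start with a prior on $(\lambda,\theta)$. For $t=1,\dots,n$:
>
> 1. Draw $\widetilde\theta_t$ from the posterior of $\theta$ given $\mathbf H_{t-1}$.
> 2. Add an arm $a_t$ drawn uniformly from $K(S_{t-1};\widetilde\theta_t)$.
> 3. Observe sales and update the joint posterior exactly.

### 5.2. Separating Relative Utilities from the Level

Fix $S$ with $1\le|S|<n$ and $\theta,\widetilde\theta\in\Theta$. Let $\bar x_S$ be the mean feature in $S$, and write
$$x_i^\top(\widetilde\theta-\theta)=h+\delta_i,\qquad h=\bar x_S^\top(\widetilde\theta-\theta),\qquad \delta_i=(x_i-\bar x_S)^\top(\widetilde\theta-\theta).$$
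Then $|h|\le2$ and $|\delta_i|\le4$. Let $\langle\delta\rangle_T$ be the average of $|\delta_i|$ over $T$. Put $K=K(S;\theta)$ and $\widetilde K=K(S;\widetilde\theta)$, and define
$$\bar\delta=\langle\delta\rangle_S+\langle\delta\rangle_K+\langle\delta\rangle_{\widetilde K}.$$
Finally, let $\Phi(S)=F(S\cup K(S;\theta);\theta)$ be the best value still attainable from $S$.

**Lemma 3 (Exchange inequality).**
$$\frac1{|\widetilde K|}\sum_{a\in\widetilde K}\big[\Phi(S)-\Phi(S\cup\{a\})\big]\le C\big(\bar\delta+\eta|h|\big).$$

The coefficient of $|h|$ matches the one in Lemma 1. The next two lemmas control the two errors over time. For $t\ge2$, define
$$B_t=\sum_{i\in S_{t-1}}(x_i-\bar x_{S_{t-1}})(x_i-\bar x_{S_{t-1}})^\top,\qquad V_t=4I_d+B_t,\qquad z_t=x_{a_t}-\bar x_{S_{t-1}},$$
and write $\|z\|_V^2=z^\top Vz$.

**Lemma 4 (Relative utilities).** *Under Algorithm 1 with any prior,*
$$\sum_{t=2}^n\|z_t\|_{V_t^{-1}}^2\le Cd\log(en),\qquad \sum_{t=2}^n\mathbb E\|\widetilde\theta_t-\theta\|_{V_t}^2\le Cd(n+v)\log(en).$$

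**Lemma 5 (Level).** *Fix any policy and a power of two $m\ge1$ with $4m\le n$. There is an estimator $\widehat\ell_m$ based on $\mathbf H_{4m}$ such that, under every $(\lambda,\theta)$,*
$$\mathbb E\,\big|\widehat\ell_m-\log W(S_m;\theta)\big|\le C\Big(\frac{v^{3/2}}{m^2}+\frac1{\sqrt v}\Big).$$

The proofs are in Appendix B. Lemma 4 adapts the argument of Hong et al. (2026) to general $v$. Lemma 5 involves neither $d$ nor a logarithm, which is why the level term is sharp. Its estimator is used only in the analysis.

### 5.3. Regret Bound

**Theorem 3 (Upper bound for revenue).** *For every pool and every prior on $[\underline\lambda,\overline\lambda]\times\Theta$, Algorithm 1 has Bayesian regret at most*
$$C\big(L^{rel}\log(en)+\eta L^{lev}\big).$$
*The same bound holds for $\mathcal R_n$.*

*Proof.* The terminal loss is $\sum_t[\Phi(S_{t-1})-\Phi(S_t)]$. Each term is at most $C$, since forcing one arm into a completion takes at most one replacement. For $t\ge2$, apply Lemma 3 to $(S_{t-1},\theta,\widetilde\theta_t)$ and add a subscript $t$ to its notation. The Bayesian regret is at most
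$$C+C\sum_{t=2}^n\mathbb E\big[\bar\delta_t+\eta|h_t|\big].\tag{3}$$

*Step 1 (relative utilities).* Given $\mathbf H_{t-1}$, the parameters $\theta$ and $\widetilde\theta_t$ are independent and identically distributed. Also, $a_t$ is uniform on $\widetilde K_t$. Symmetry and Cauchy–Schwarz give
$$\mathbb E\langle\delta_t\rangle_{K_t}=\mathbb E\langle\delta_t\rangle_{\widetilde K_t}\le\Big(\mathbb E\|z_t\|^2_{V_t^{-1}}\cdot\mathbb E\|\widetilde\theta_t-\theta\|_{V_t}^2\Big)^{1/2}.$$
Moreover, $\langle\delta_t\rangle_{S_{t-1}}\le\|\widetilde\theta_t-\theta\|_{V_t}/\sqrt{t-1}$. Cauchy–Schwarz over $t$ and Lemma 4 yield
$$\sum_{t=2}^n\mathbb E\bar\delta_t\le Cd\sqrt{n+v}\,\log(en).\tag{4}$$

*Step 2 (level).* For $t\ge5$, let $m$ be the largest power of two with $4m\le t-1$, so $m>(t-1)/8$. Along the segment from $\theta$ to $\widetilde\theta_t$, the derivative of $\log W(S_m;\cdot)$ is $h_t$ plus a weighted average of the $\delta_{t,i}$, $i\in S_m$. The weights are at most $e^2/m$. Hence
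$$|h_t|\le\big|\log W(S_m;\widetilde\theta_t)-\log W(S_m;\theta)\big|+8e^2\bar\delta_t.$$
The pairs $(\mathbf H_{t-1},\widetilde\theta_t)$ and $(\mathbf H_{t-1},\theta)$ have the same law. Thus any estimator $\widehat\ell$ based on $\mathbf H_{t-1}$ satisfies
$$\mathbb E|h_t|\le2\,\mathbb E\big|\widehat\ell-\log W(S_m;\theta)\big|+C\,\mathbb E\bar\delta_t.\tag{5}$$
Use $|h_t|\le2$ for $t\le4+v^{3/4}$, and use (5) with Lemma 5 afterward. This gives
$$\sum_{t=2}^n\mathbb E|h_t|\le CL^{lev}+C\sum_{t=2}^n\mathbb E\bar\delta_t.$$
Together with (3), (4), $\eta\le1$, and the trivial bound $Cn$, this proves the Bayesian claim.

*Step 3 (minimax regret).* Fix a pool and a finite set of parameters. The regret vectors of randomized policies form a bounded convex set. By the separating hyperplane theorem, minimax regret over these parameters equals the largest optimal Bayesian regret over priors on them.

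Regret is uniformly continuous in $(\lambda,\theta)$, uniformly over policies. Indeed, the terminal loss is bounded and continuous, and nearby parameters give history laws that are close in total variation by (6) below. Passing to finer finite nets proves the bound on $\mathcal R_n$. □

**Corollary 1 (Regret exponents).** *Fix $d\ge2$.*

*(a) If $v=1$ and $\varepsilon=n^{-\alpha}$ with $\alpha\ge0$, then $\mathcal R_n=\widetilde\Theta\big(n^{\max\{1/2,\ 1-|1-\alpha|\}}\big)$.*

*(b) If $v=n$ and $\varepsilon>0$ is fixed, then $\mathcal R_n=\Theta(n^{3/4})$.*

*(c) If $\varepsilon=p$, then $\mathcal R_n\ge cn^{3/5}$ for every $v\ge1$. For $v=n^\beta$, the exponent of $n$ is as follows. The order is exact up to constants when $\beta<4/3$.*

| Range of $\beta$ | $[0,4/5]$ | $[4/5,1]$ | $[1,4/3]$ | $[4/3,2]$ |
|---|---|---|---|---|
| Exponent | $1-\beta/2$ | $3\beta/4$ | $1-\beta/4$ | $\beta/2$ |

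*Proof.* Substitute into Theorems 1 and 3. In (a), $L^{lev}\asymp n$ and $\eta\asymp\min\{n\varepsilon,1/(n\varepsilon)\}$. In (b), $\eta\asymp1$. In (c), $\eta=q/2\asymp\min\{1,n/v\}$.

For the uniform lower bound in (c), use $\max\{v^{3/4},n/\sqrt v\}\ge n^{3/5}$ when $v\le n$. When $n\le v\le n^{4/3}$, we have $\eta v^{3/4}\ge cn^{2/3}$. When $v\ge n^{4/3}$, we have $L^{rel}\ge n^{2/3}$. □

In case (b), optimal revenue is of constant order. The minimax loss in unscaled revenue is $\Theta(n^{-1/4})$, compared with $\widetilde\Theta(n^{-1/2})$ at equal prices.

## 6. Lost Sales, Waiting, and Opening Costs

**Theorem 4 (Three variations).** *Let $n,d\ge2$, $v\ge1$, and $\varepsilon\in[0,1]$.*

*(a) Suppose the no-purchase count is also observed. Then the minimax bounds of Theorems 1 and 3 hold with $L^{lev}$ replaced by $n/\sqrt{v\log(e+n/v)}$.*

*(b) Suppose only sales are observed, but the policy may insert idle periods. Each idle period gives fresh sales from the current set and adds one unit to regret. Then minimax regret lies between $cL$ and $CL\log(en)$, where*
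$$L=L^{rel}+\eta\min\{n,v^{3/4}\}+\min\big\{\eta n/\sqrt v,\ (\eta n)^{2/3}\big\}.$$

*(c) In the feedback model of Section 3, replace $F$ by $\sum_{i\in S}(w_i-k_i)$, with known opening costs $k_i\in[0,1/2]$. Then the minimax bounds of Theorems 1 and 3 hold with $\eta=1$. In particular, minimax regret is $\Theta(n)$ when $v=1$.*

The proof is in Appendix C. For fixed $d$ and $\varepsilon=p$, the revenue rates compare as follows.

| | Sales only | Lost sales observed | Waiting at unit cost |
|---|---|---|---|
| $v=1$ | $\Theta(n)$ | $\Theta(n/\sqrt{\log n})$ | $\widetilde\Theta(n^{2/3})$ |
| $v=n$ | $\Theta(n^{3/4})$ | $\widetilde\Theta(\sqrt n)$ | $\Theta(n^{3/4})$ |

When $v=1$, the firm reaches the informative sizes immediately and benefits from staying there. When $v=n$, reaching them requires many commitments, so better data help and waiting at unit cost does not.

## 7. Conclusion

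The square-root guarantee for subset expansion relies on an objective whose ranking ignores the attraction level. Unequal prices or opening costs remove that invariance. The resulting cost is of order $\eta L^{lev}$, and in the original model no aligned criterion with full resolution at equal prices avoids it.

Three limitations remain. One logarithm separates our bounds on the relative-utility term. We treat the bounds on the arrival rate as constants. Finally, Algorithm 1 uses the exact posterior, and the minimax guarantee follows by duality, so an efficient prior-free policy remains to be found.

## Appendix A: Supporting Material for Section 4

Consider two product Poisson laws with means $\mu,\mu'$, and let $u_i=\log(\mu_i/\mu_i')$. If all $|u_i|\le4$, then
$$D_{\mathrm{KL}}=\sum_i\mu_i(e^{-u_i}-1+u_i)\le C\sum_i\mu_iu_i^2.\tag{6}$$
For a fixed policy, the divergence between history laws is the expected sum of the one-period divergences. By Pinsker's inequality, divergence at most $1/2$ implies total variation at most $1/2$.

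### A.1. Proof of Lemma 1

Put $s=e^h$. Since $br_B=p+qb$, the all-A and all-B sets have revenues
$$R_A=\frac{qs}{p+qs},\qquad R_B=\frac{(p+qb)qs}{p+qbs}.$$
Using $p+q=1$,
$$R_A-R_B=\frac{pq^2s(b-1)(s-1)}{(p+qs)(p+qbs)}.$$
This is nonnegative for $h>0$ and nonpositive for $h<0$. Its magnitude is at least $cpq^2\gamma|h|$.

A set with $j$ arms of type B has revenue equal to a weighted average of $R_A$ and $R_B$. The weights are proportional to $(n-j)(v+ns)$ and $j(v+nbs)$. Since $b\le3/2$, a type with $k$ arms has weight at least $2k/(3n)$. The loss under $F$ is therefore at least
$$c\,\frac{v+n}{\varepsilon+p}\cdot\frac kn\,pq^2\gamma|h|=c\,\frac{qp\gamma}{\varepsilon+p}\,|h|k.$$
Finally, $p\gamma\ge\min\{\varepsilon,p\}/3$. □

### A.2. Proof of Lemma 2

Fix an active set of size $t$. Let $w_i^0$ and $W^0$ be its attractions and their sum at $h=0$.

(a) The mean of arm $i$ is $\lambda e^hw_i^0/(v+e^hW^0)$. Its logarithmic derivative in $h$ is $v/(v+e^hW^0)\le ev/(v+t)$. The means sum to at most $\overline\lambda$. By (6), the history divergence is at most
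$$Ch^2\sum_{t\ge1}\frac{v^2}{(v+t)^2}\le Ch^2v\le Ch_0^2.$$

(b) With $\lambda=\lambda_0e^{-h}$, the mean is $\lambda_0w_i^0/(v+e^hW^0)$. Its logarithmic derivative has magnitude $e^hW^0/(v+e^hW^0)\le\min\{1,et/v\}$. The means sum to at most $\overline\lambda et/v$. Since $\tau\le2v^{3/4}$, the divergence through period $\tau$ is at most
$$Ch_0^2\sum_{t\le\tau}(t/v)^3\le Ch_0^2.$$

Choose $h_0\le\frac12\min\{1,\log(\overline\lambda/\underline\lambda)\}$ small enough that both divergences are at most $1/2$. □

### A.3. The Relative-Utility Lower Bound

Take $n$ copies of $u/\sqrt d$ for each $u\in\{\pm1\}^d$, and call these *cube arms*. Let $\theta=\Delta\sigma/\sqrt d$, with $\sigma$ uniform on $\{\pm1\}^d$ and $0<\Delta\le1$.

*Case $\varepsilon\le12p$.* Give every arm price $1$, and let $T$ consist of the copies of $\sigma$. The scores are $w_i(1-R(T))$, where $1-R(T)\ge p/e\ge c(\varepsilon+p)$.

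*Case $\varepsilon>12p$.* Give the cube arms price $1-\varepsilon$. Add $\lfloor n/2\rfloor$ arms with feature $0$ and price $1$. Let $T$ contain the added arms and $\lceil n/2\rceil$ copies of $-\sigma$. Since $q\ge11/12$,
$$R(T)-(1-\varepsilon)=\frac{\varepsilon\lfloor n/2\rfloor-(1-\varepsilon)v}{v+W(T)}\ge\frac{\varepsilon q/3-p}{e}\ge c(\varepsilon+p).$$
The added arms have positive scores, and each cube arm has score $-w_i[R(T)-(1-\varepsilon)]$.

In both cases $T$ consists of $n$ highest-scoring arms, so it is optimal by (1). A cube arm at Hamming distance $k$ from the cube type in $T$ differs from it in attraction by at least $2\Delta k/(ed)$. By (1), the terminal loss is at least $c\Delta/d$ times the total Hamming distance of the selected cube arms. Taking $\Delta=1$ shows that spread of order $n$ is attained.

Flipping one coordinate of $\sigma$ changes each log mean by at most $4\Delta/d$. The means sum to at most $\overline\lambda eq$. By (6), the history divergence is at most $Cnq\Delta^2/d^2$. This is at most $1/2$ for $\Delta=c\min\{1,d/\sqrt{nq}\}$.

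Every policy selects at least $\lceil n/2\rceil$ cube arms. Pair the values of $\sigma$ along each coordinate. Each coordinate of each of the first $\lceil n/2\rceil$ selected cube arms is then wrong with probability at least $1/4$. The average regret is at least $cn\Delta\ge cL^{rel}$, because $n/q=n+v$. □

## Appendix B: Supporting Material for Section 5

### B.1. Proof of Lemma 3

*Step 1 (optimal revenues).* Let $T$ be $S\cup K$ or $S\cup\widetilde K$. Along the segment from $\theta$ to $\widetilde\theta$, the derivative of $R(T;\cdot)$ is
$$\sum_{i\in T}\frac{w_i(r_i-R(T))}{v+W(T)}\,(h+\delta_i).$$
The coefficients sum to $vR(T)/(v+W(T))\in[0,e^2pq]$. Each has magnitude at most $C(\varepsilon+p)/n$.

Put $g=1-R(S\cup K;\theta)$ and $\widetilde g=1-R(S\cup\widetilde K;\widetilde\theta)$. Each completion is optimal for its own parameter, so
$$|g-\widetilde g|\le\max_{T\in\{S\cup K,\ S\cup\widetilde K\}}|R(T;\theta)-R(T;\widetilde\theta)|\le C\big(pq|h|+(\varepsilon+p)\bar\delta\big).\tag{7}$$

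*Step 2 (scores).* Put $\varepsilon_i=1-r_i$, and let $w_i$ be the attraction under $\theta$. The scores of the two completed sets are
$$\psi_i=w_i(g-\varepsilon_i),\qquad \widetilde\psi_i=w_ie^{h+\delta_i}(\widetilde g-\varepsilon_i).$$
For any $\kappa>0$,
$$\psi_i-\kappa e^{-h}\widetilde\psi_i=w_i(1-e^{\delta_i})(g-\varepsilon_i)+w_ie^{\delta_i}\big[(g-\kappa\widetilde g)+(\kappa-1)\varepsilon_i\big].$$
If $\varepsilon\ge p$, take $\kappa=1$, and the bracket is $g-\widetilde g$. Otherwise take $\kappa=g/\widetilde g$, and the bracket is $\varepsilon_i(g-\widetilde g)/\widetilde g$. Since $\widetilde g\ge p/e$, its magnitude is at most $e\min\{1,\varepsilon/p\}|g-\widetilde g|$ in both cases. By (2) and (7), every arm satisfies
$$|\psi_i-\kappa e^{-h}\widetilde\psi_i|\le C(\varepsilon+p)\big(|\delta_i|+\bar\delta+\eta|h|\big).\tag{8}$$

*Step 3 (exchange).* Adding $a\in K\cap\widetilde K$ does not change $\Phi$. Match the arms $a\in\widetilde K\setminus K$ bijectively with arms $a'\in K\setminus\widetilde K$. Optimality of the two completions and (1) give $\psi_{a'}\ge\psi_a$ and $\widetilde\psi_{a'}\le\widetilde\psi_a$.

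The set $K\setminus\{a'\}$ completes $S\cup\{a\}$. Therefore (1), (2), and (8) give
$$\Phi(S)-\Phi(S\cup\{a\})\le\frac{e(\psi_{a'}-\psi_a)}{\varepsilon+p}\le C\big(|\delta_a|+|\delta_{a'}|+\bar\delta+\eta|h|\big).$$
Averaging over $a\in\widetilde K$ proves the lemma. □

### B.2. Proof of Lemma 4

We have $V_{t+1}=V_t+\frac{t-1}tz_tz_t^\top$ and $\|z_t\|^2_{V_t^{-1}}\le1$. Since $u\le4\log(1+u/2)$ on $[0,1]$, the matrix determinant lemma gives
$$\sum_{t=2}^n\|z_t\|^2_{V_t^{-1}}\le4\log\frac{\det V_{n+1}}{\det V_2}\le4d\log(1+n).$$

For the second bound, condition on $(\mathbf H_{t-1},a_t)$. The action does not change the posterior. Let $P,P'$ be the period-$t$ sales laws under two fresh independent posterior draws $(\lambda,\theta)$ and $(\lambda',\theta')$, with mean vectors $\mu,\mu'$. Let $\bar P$ be the predictive law, and let $\mathcal I_t=\mathbb E\,D_{\mathrm{KL}}(P\|\bar P)$ be the conditional information gain.

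The squared Hellinger distance $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ is at most $D_{\mathrm{KL}}(P\|Q)$. The triangle inequality therefore gives $\mathbb EH^2(P,P')\le4\mathcal I_t$.

All means are at least $c/(v+n)$, and $\|\sqrt\mu-\sqrt{\mu'}\|_2^2\le2\overline\lambda$. Hence
$$H^2(P,P')=2-2e^{-\|\sqrt\mu-\sqrt{\mu'}\|_2^2/2}\ge\frac c{v+n}\sum_{i\in S_{t-1}}\Big(\log\frac{\mu_i}{\mu_i'}\Big)^2\ge\frac c{v+n}\|\theta-\theta'\|^2_{B_t}.$$
The last step holds because $\log(\mu_i/\mu_i')$ equals $x_i^\top(\theta-\theta')$ plus a term independent of $i$. Take expectations and apply the chain rule to obtain
$$\sum_{t=2}^n\mathbb E\|\widetilde\theta_t-\theta\|^2_{V_t}\le16n+C(v+n)\,I\big((\lambda,\theta);\mathbf H_n\big).$$

Take an $n^{-1/2}$-net for $(\log\lambda,\theta)$ with at most $(Cn)^{d+1}$ points. By (6), every history law has divergence at most $C$ from the law at its nearest net point. Its divergence from the uniform mixture over the net is thus at most $C+(d+1)\log(Cn)$. Mutual information is at most the average divergence from any fixed law, so it is at most $Cd\log(en)$. □

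### B.3. Proof of Lemma 5

*Step 1 (a ratio estimator).* Let $U,Z$ be statistics. Suppose random quantities $\bar U,\bar Z,\xi$ satisfy $\bar U=\xi\bar Z$, $\bar Z\ge\zeta>0$, and $\xi\in[\xi_0,C\xi_0]$, where $\zeta$ and the interval are deterministic and known. Let $\widehat\xi$ minimize $|U-\xi'Z|$ over $\xi'$ in this interval. Comparing with $\xi'=\xi$ gives
$$|\widehat\xi-\xi|\,\bar Z=|\bar U-\widehat\xi\bar Z|\le2|U-\bar U|+2C\xi_0|Z-\bar Z|.$$
Consequently,
$$\mathbb E|\log\widehat\xi-\log\xi|\le\frac C\zeta\Big(\frac{\mathbb E|U-\bar U|}{\xi_0}+\mathbb E|Z-\bar Z|\Big).\tag{9}$$

Below, $U$ and $Z$ are each signed sums of counts from distinct periods. A bar replaces each count by its conditional mean given the parameter, the past, and the current action. Each of $U-\bar U$ and $Z-\bar Z$ is a martingale sum, whose second moment is the expected sum of those means. Write $W_t=W(S_t;\theta)$.

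*Step 2 (sizes $m\le2v$).* For $t\ge m$, let $Y_t$ be the period-$t$ sales of $S_m$, and let $M_t$ be total sales. Then
$$\bar Y_t=\xi(\lambda-\bar M_t),\qquad \xi=\frac{W_m}v\in\Big[\frac m{ev},\frac{em}v\Big].\tag{10}$$
Differencing removes $\lambda$. Set
$$U=\sum_{t=m+1}^{2m}(Y_t-Y_{t+2m}),\qquad Z=\sum_{t=m+1}^{2m}(M_{t+2m}-M_t).$$
Then $\bar U=\xi\bar Z$, and
$$\bar Z=\sum_{t=m+1}^{2m}\frac{\lambda v(W_{t+2m}-W_t)}{(v+W_t)(v+W_{t+2m})}\ge\frac{cm^2}v.$$
Every count has conditional mean at most $Cm/v$. Both expected deviations in (9) are therefore at most $Cm/\sqrt v$. Hence $\widehat\ell_m=\log(v\widehat\xi)$ has expected error at most $Cv^{3/2}/m^2$.

*Step 3 (doubling the size).* For $k\ge v$, let $U$ and $Z$ be the sales of $S_k$ and $S_{2k}$ over periods $2k+1,\dots,4k$. Then $\bar U=\xi\bar Z$ with $\xi=W_k/W_{2k}\in[e^{-2}/2,1]$. Also $\bar Z\ge ck$, and both expected deviations are at most $C\sqrt k$. By (9), we can estimate $\log(W_{2k}/W_k)$ with expected error at most $C/\sqrt k$.

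Let $m_0$ be the power of two in $[v,2v)$. For $m>2v$, add these estimates for $k=m_0,2m_0,\dots,m/2$ to $\widehat\ell_{m_0}$. The initial error is at most $C/\sqrt v$, and the remaining errors form a geometric series with sum at most $C/\sqrt v$. All data used belong to $\mathbf H_{4m}$. □

## Appendix C: Proof of Theorem 4

### C.1. Lost Sales

*Lower bound.* The additional count is an independent Poisson variable with mean $\lambda v/(v+W_t)$. In Lemma 2(a), its log mean changes by at most $2h$. It adds at most
$$Ch^2\sum_{t\le n}\frac v{v+t}\le Ch^2v\log(1+n/v)$$
to the divergence. Take $h=c/\sqrt{v\log(e+n/v)}$ and apply Lemma 1. In Appendix A.3, the additional log mean changes by at most $Cq\Delta/d$, so that bound also remains valid.

*Upper bound.* Lemmas 3 and 4 and their proofs are unchanged. It remains to improve the estimator in (5).

For a power of two $k\le m$, let $U$ be the sales of $S_k$ and $Z$ the no-purchases, both over periods $k+1,\dots,4m$. Put $J=\sum_{s=k+1}^{4m}(v+s)^{-1}$. Then $\bar U=(W_k/v)\bar Z$, $\bar Z\asymp vJ$, and $\bar U\asymp kJ$. By (9), the expected error for $\log W_k$ is at most $C[(kJ)^{-1/2}+(vJ)^{-1/2}]$.

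If $m\le2v$, take $k=m$. Then $J\ge cm/v$, and the error is at most $C\sqrt v/m$.

If $m>2v$, let $k$ be the least power of two that is at least $\sqrt{vm}$. Then $v\le k\le m$ and $J\ge\frac14\log(m/v)$. Step 3 of Appendix B.3 passes from size $k$ to size $m$ with additional error $C/\sqrt k$. The total is at most $C/\sqrt{v\log(e+m/v)}$.

Since $\log(e+n/v)\le(n/t)\log(e+t/v)$ for $t\le n$, the estimation errors in (5) sum to at most
$$C\sqrt v\log(en)+\frac{Cn}{\sqrt{v\log(e+n/v)}}.$$
The first term is absorbed by (4). The rest of the proof of Theorem 3 applies. □

### C.2. Waiting

*Lower bound.* Fix one of our hard pools, and let $\rho$ be a policy's worst-case regret on it, including idle costs. The expected number of idle periods is at most $\rho$ under every parameter. Each term of $L$ is at most $n$, so we may assume $\rho\le n$. We apply the divergence chain rule up to the relevant stopping time.

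In Appendix A.3, the divergence bound at most doubles. Hence $\rho\ge cL^{rel}$ on that pool.

For the pair in Lemma 2(b), the divergence through the $\tau$th addition is at most $Ch_0^2(\tau+\rho)(\tau/v)^3$. Either $\rho\ge\tau$, or the original argument applies with a smaller $h_0$. In both cases $\rho\ge c\eta\tau$.

For the pair in Lemma 2(a), each idle period adds at most $Ch^2$ to the divergence. Taking $h=c/\sqrt{v+\rho}$ gives $\rho\ge c\eta n/\sqrt{v+\rho}$. Hence $\rho\ge c\min\{\eta n/\sqrt v,(\eta n)^{2/3}\}$.

*Upper bound.* Put $D=\lceil(\eta n)^{2/3}\rceil\le n$. If $D\le4v$, then $\eta n/\sqrt v\le2(\eta n)^{2/3}$, and Theorem 3 suffices.

Otherwise, let $m_1$ be the least power of two that is at least $D$. Run Algorithm 1, and idle for $D$ periods at each of the sizes $m_0,2m_0,\dots,m_1$ that is below $n$. This costs at most $CD\log(en)$. Index decisions by the size of the set. Lemma 4 still holds, because idle periods have nonnegative information gain and the total number of periods is at most $Cn\log(en)$.

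Difference (10), with $m=m_0$, between the idle periods at sizes $m_0$ and $2m_0$. Now $\bar Z\ge cD$ and the expected deviations are at most $C\sqrt D$. Thus (9) estimates $\log W_{m_0}$ with error $C/\sqrt D$.

Each doubling up to $m_1$ has the same error, using the idle periods at the larger size. Later doublings contribute $C/\sqrt{m_1}$ in total. For $t>4m_1$, the estimation error in (5) is therefore at most $C\log(en)/\sqrt D$. For earlier decisions, use $|h_t|\le2$.

Apart from (4), the level errors and idle periods cost at most
$$C\big(D+\eta n/\sqrt D\big)\log(en)\le C(\eta n)^{2/3}\log(en).$$
If $L^{rel}=n$, use the trivial bound without waiting instead. The minimax step applies within the class of policies that use the chosen idle schedule. □

### C.3. Opening Costs

Use the features of Example 1 with $b=3/2$, and set $k_A=0$ and $k_B=1/2$. The net values of the two types differ by $(e^h-1)/2$. The better type changes with the sign of $h$, and each wrong arm costs at least $c|h|$. Lemma 2 gives the lower bound $cL^{lev}$. The cube arms of Appendix A.3 with zero costs give $cL^{rel}$.

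For the upper bound, define completions by the new objective, and use the scores $\psi_i=w_i-k_i$. They satisfy $|\psi_i-\widetilde\psi_i|\le e(|h|+|\delta_i|)$. The matching argument in Step 3 of Appendix B.1 then gives Lemma 3 with $\eta=1$. The proof of Theorem 3 is otherwise unchanged. □
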